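\documentclass[letterpaper, 10 pt, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage{theorem}

{\theoremheaderfont{\it} \theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\dav}{d_{\mathrm{av}}}
\newcommand{\dmx}{d_{\mathrm{max}}}
\newcommand{\Kav}{\mathcal{K}_{\mathrm{av}}}
\newcommand{\Kmx}{\mathcal{K}_{\mathrm{max}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\begin{document}

\title{\LARGE \bf Size-Independent Ergodicity of Kalman Filtering\\ in Uniformly Detectable Large-scale Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

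\maketitle

\begin{abstract}
A Kalman filter receives, at each step, the observations of a random subset of $N$ sensors monitoring an $M$-dimensional linear system. For weakly detectable schedules that are i.i.d.\ in time, and positive definite system noise, Kar, Sinopoli and Moura proved that the error covariance converges in law to a unique invariant distribution. We show that this convergence is uniform in the size of the network. In a log-eigenvalue distance averaged over the $M$ state directions, it has a polynomial rate whose constants depend only on norm bounds and on a detectability margin of the mean information matrix. Simultaneous transmissions may be arbitrarily correlated, and no critical transmission probability has to be exceeded.

We then determine the worst-case exponent, again under uniform norm bounds, for sensors that jointly observe the state in one step and transmit independently with probability at least $p$. Let $a\geq1$ bound the norm of the system matrix in the metric of the total sensor information. If $a^{2}(1-p)<1$, the rate is exponential, and the worst-case mixing time for all directions at once is of order $\log M$. If $a^{2}(1-p)>1$, the worst-case rate is $t^{-\gamma^{*}+o(1)}$ and the worst-case mixing time is $M^{1/\gamma^{*}+o(1)}$, where $\gamma^{*}=-2\log(1-p)/\log(a^{2}(1-p))$. The upper bounds rest on a determinant inequality for randomly conditioned Gaussian vectors, and the lower bounds on explicit networks.
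\end{abstract}

\section{Introduction}
\label{introduction}

\subsection{Background and Motivation}

When sensors reach an estimator through a shared and unreliable medium, the error covariance of the Kalman filter is a random matrix. Its limiting law describes the long-run quality of the estimate. In a large network this description is useful only if the limit is approached within a time that does not grow too fast with the number of sensors and states.

Sinopoli et al.~\cite{Sinopoli} showed that the mean covariance diverges below a critical packet arrival probability. Tails and critical values have since been determined in increasing generality~\cite{MoSinopoli,ParkSahai,Marelli}. Kar, Sinopoli and Moura showed that a limiting law can exist even when the mean diverges. They treated one sensor in~\cite{KSM1} and networks in~\cite{KSM}, by viewing the covariance recursion as an order-preserving random dynamical system (RDS). The main theorem of~\cite{KSM} gives weak convergence to a unique invariant distribution when the system noise is positive definite and some detectable set of sensors is heard simultaneously with positive probability. A version for gossip filters appears in~\cite{KarMoura}. These theorems give no rate.

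Rates are available from contraction arguments. Bougerol~\cite{Bougerol} proved almost sure exponential forgetting of the initial covariance for stationary ergodic coefficients, under invertibility, integrability, observability and controllability assumptions. Censi~\cite{Censi} and Zhou~\cite{Zhou} developed the contraction approach for intermittent observations. These results concern one fixed system. The contraction they use comes from time windows in which the whole state is observed, or from a bound on the largest eigenvalue of the covariance, and both deteriorate as the network grows. We are not aware of an earlier rate that is uniform in the size of the network at arbitrary transmission probabilities.

This paper strengthens the main theorem of~\cite{KSM} to such a uniform statement. Theorem~\ref{main_th} covers every network considered there. It gives a polynomial rate, in a distance averaged over state directions, whose constants depend on norm bounds and a detectability margin but not on the dimension or the number of sensors. Theorem~\ref{sharp_th} shows that a power law is the correct form of such a result. For independently transmitting sensors that jointly observe the state in one step, it locates the transmission probability at which the worst-case rate changes from exponential to polynomial, and it gives the exact exponent below that probability.

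Our proofs keep the pull-back construction of~\cite{KSM1,KSM}. In place of the limit set dichotomy used there, we estimate how much a test measurement, chosen without knowledge of the schedule, can reveal about the filtering error. Per state dimension, this quantity stays bounded even when the mean covariance does not. A convexity argument turns a bound on it into a convergence rate.

Section~\ref{prob_form} sets up the model and the classes of networks, and Section~\ref{main_res} states the results. The RDS is constructed in Section~\ref{RDS_form} and studied in Section~\ref{prop_RDS}. Section~\ref{main_proof} proves the theorems, and Section~\ref{conclusions} lists what remains open.

\subsection{Notation}

We write $\mathbb{S}_{+}^{M}$ and $\mathbb{S}_{++}^{M}$ for the positive semidefinite and positive definite $M\times M$ matrices. The relations $X\preceq Y$ and $X\ll Y$ mean that $Y-X$ is positive semidefinite and positive definite, respectively. The normalized trace and log-determinant of an $M\times M$ matrix are
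\[
\tau(X)=\frac1M\tr X,\qquad \ell(X)=\frac1M\log\det X .
\]
We use the following standard facts~\cite{BhatiaMA,BhatiaPD}. Inversion is operator convex and order-reversing on $\mathbb{S}_{++}^{M}$. For $0<\nu<1$, the map $X\mapsto X^{\nu}$ is order-preserving and $X\mapsto\tr X^{\nu}$ is concave. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality).

The letter $K$ denotes a finite constant that may change from line to line. It never depends on $M$, $N$ or the dimensions of the sensors.

\section{Problem Formulation}
\label{prob_form}

\subsection{System Model}

The model is that of~\cite{KSM}. A signal in $\mathbb{R}^{M}$ and its $N$ sensors obey
\begin{equation}
\mathbf{x}(t+1)=A\mathbf{x}(t)+\mathbf{w}(t),\qquad
\mathbf{y}_{n}(t)=C_{n}\mathbf{x}(t)+\mathbf{v}_{n}(t),\quad 1\leq n\leq N .
\end{equation}
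The vectors $\mathbf{x}(0)$, $\mathbf{w}(t)$, $\mathbf{v}_{n}(t)$ are independent, centered and Gaussian, with covariances $P_{0}\succeq0$, $Q\gg0$ and $R_{n}\gg0$.

\begin{definition}[Sensor Schedule]
Let $\mathfrak{P}$ be the family of subsets of $\{1,\dots,N\}$. A schedule is a probability vector $(\lambda_{i})_{i\in\mathfrak{P}}$. The sets $\mathcal{I}(t)$ of sensors heard at the times $t$ are i.i.d.\ with this law, independent of the signal and the noises, and known to the estimator. A \emph{network} consists of $A$, $Q$, the sensors and a schedule.
\end{definition}

The information carried by a set $i$ of sensors, the total information and the mean information are
\begin{equation}
S_{i}=\sum_{n\in i}C_{n}^{\top}R_{n}^{-1}C_{n},\qquad S=S_{\{1,\dots,N\}},\qquad \bar S=\sum_{i\in\mathfrak{P}}\lambda_{i}S_{i}.
\end{equation}
The conditional prediction error covariance solves the random Riccati equation
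\begin{equation}
\label{RARE}
P(t+1)=f_{\mathcal{I}(t)}(P(t)),\quad P(0)=P_{0},\qquad f_{i}(X)=Q+AX(I+S_{i}X)^{-1}A^{\top}.
\end{equation}
Each $f_{i}$ is continuous and order-preserving on $\mathbb{S}_{+}^{M}$, satisfies $f_{i}(0)=Q$, and decreases when $i$ is enlarged. We denote the law of $P(t)$ by $\mu_{t}^{P_{0}}$.

In~\cite{KSM} a schedule is called \emph{weakly detectable} if $(S_{i},A)$ is detectable for some $i$ with $\lambda_{i}>0$. To compare networks of different sizes we need a quantitative notion.

\begin{definition}[Uniform Detectability]
\label{def_D}
Let $b\geq2$ and $0<\nu<1$. The class $\mathfrak{D}(b,\nu)$ consists of the networks, of any size, for which $b^{-1}I\preceq Q\preceq bI$ and there is a matrix $\Theta$ with $b^{-1}I\preceq\Theta\preceq bI$ such that
\begin{equation}
\label{LMI}
S_{i}\preceq\Theta\ \ \mbox{whenever }\lambda_{i}>0,\qquad
A^{\top}\Theta A\preceq\left(1-b^{-1}\right)\left(\Theta+\nu^{-1}\bar S\right).
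\end{equation}
\end{definition}

\begin{proposition}
\label{prop_class}
\begin{itemize}
\item[(i)] If $(\bar S,A)$ is detectable, the network lies in $\mathfrak{D}(b,\nu)$ for some $b,\nu$. This is the case for every weakly detectable schedule.
\item[(ii)] Suppose the network in which all sensors are always heard lies in $\mathfrak{D}(b,\nu)$. Then, under any schedule that hears each sensor with probability at least $p>0$, the network lies in $\mathfrak{D}(b,p\nu)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Choose $L$ such that $A_{0}=A-L\bar S^{1/2}$ is Schur stable, and then $\Theta\gg0$ and $\rho<1$ with $A_{0}^{\top}\Theta A_{0}\preceq\rho\Theta$. For $\varepsilon>0$,
\[
A^{\top}\Theta A\preceq(1+\varepsilon)\rho\,\Theta+(1+\varepsilon^{-1})\|L^{\top}\Theta L\|\,\bar S .
\]
Take $\varepsilon$ with $(1+\varepsilon)\rho<1$ and scale $\Theta$ so that $S\preceq\Theta$. Then take $b$ large and $\nu$ small. The second sentence follows from $\ker\bar S\subset\ker S_{i}$ for $\lambda_{i}>0$.

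(ii) We have $S_{i}\preceq S$ and $\bar S\succeq pS$, so the same $\Theta$ works.
\end{proof}

\begin{remark}
Detectability of $(\bar S,A)$ cannot be dispensed with. Without it, the covariance diverges even if all the sensors that are ever heard transmit at every step.
\end{remark}

The exact exponent will be found for the following class.

\begin{definition}[Independent One-step Observable Networks]
\label{def_O}
Let $a\geq1$, $b\geq2$ and $0<p<1$. The class $\mathfrak{O}(a,b,p)$ consists of the networks, of any size, in which the sensors are heard independently of one another, each with probability at least $p$, and
\begin{equation}
b^{-1}I\preceq Q\preceq bI,\qquad b^{-1}I\preceq S\preceq bI,\qquad A^{\top}SA\preceq a^{2}S .
\end{equation}
\end{definition}

Taking $\Theta=S$ shows that $\mathfrak{O}(a,b,p)\subset\mathfrak{D}(b,\nu)$ whenever $a^{2}\leq(1-b^{-1})(1+p/\nu)$.

\subsection{Convergence notions}

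For $X,Y\in\mathbb{S}_{++}^{M}$, let $s_{1},\dots,s_{M}$ be the eigenvalues of $X^{-1}Y$ and put
\begin{equation}
\dav(X,Y)=\frac1M\sum_{j=1}^{M}|\log s_{j}|,\qquad \dmx(X,Y)=\max_{j}|\log s_{j}| .
\end{equation}
Both are metrics inducing the usual topology~\cite[Ch.~6]{BhatiaPD}. They satisfy $\dmx\leq M\dav$, and
\begin{equation}
\label{ordered}
\dav(X,Y)=\ell(Y)-\ell(X)\qquad\mbox{if }X\preceq Y .
\end{equation}
The metric $\dmx$ is Thompson's: $\dmx(X,Y)\leq\varepsilon$ means that the error variances $u^{\top}Xu$ and $u^{\top}Yu$ agree within a factor $e^{\varepsilon}$ for every $u$. If $\dav(X,Y)\leq\varepsilon^{2}$, the same holds on a subspace of codimension at most $\varepsilon M$.

\begin{definition}[Distance to Equilibrium and Mixing Time]
For two laws on $\mathbb{S}_{++}^{M}$, let $\Kav$ and $\Kmx$ be the infima of $\E\,\dav(X,Y)$ and $\E\,\dmx(X,Y)$ over their couplings $(X,Y)$. For a network with a unique invariant distribution $\mu$, set
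\[
\tmix=\min\left\{t\geq1:\ \Kmx(\mu_{t}^{0},\mu)\leq1/4\right\}.
\]
\end{definition}

Convergence in either distance implies weak convergence.

\textbf{Example: Coordinate networks}\\
Let $N=M$ and $Q=I$. Let sensor $n$ measure the $n$-th coordinate with unit noise variance, and let the sensors be heard independently with probability $p$. Then $S=I$, and the network lies in $\mathfrak{O}(a,b,p)$ for every $A$ with $\|A\|\leq a$. If $A=aI$, the only detectable set is the set of all sensors. The event on which weak detectability relies then has probability $p^{N}$, whereas the parameters in Definitions~\ref{def_D} and~\ref{def_O} do not depend on $N$.

\section{Main Results: Convergence to the Invariant Distribution}
\label{main_res}

The first result allows arbitrary correlation among simultaneous transmissions.

\begin{theorem}
\label{main_th}
Let $b\geq2$ and $0<\nu<1$. There is a constant $K=K(b,\nu)$ with the following property. Every network in $\mathfrak{D}(b,\nu)$ has a unique invariant distribution $\mu$, which is carried by $\{X\succeq Q\}$, and
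\begin{equation}
\Kav\left(\mu_{t}^{P_{0}},\mu\right)\leq K\,(1+\tau(P_{0}))\left(\frac{\log^{2}t}{t}\right)^{2\nu}
\qquad\mbox{for all }P_{0}\in\mathbb{S}_{+}^{M},\ t\geq2 .
\end{equation}
Moreover, $\tmix\leq KM^{1/(2\nu)}\log^{2}(2M)$.
\end{theorem}

The second result describes the worst case over $\mathfrak{O}(a,b,p)$. Let $\Delta(t)$ be the supremum of $\Kav(\mu_{t}^{P_{0}},\mu)/(1+\tau(P_{0}))$ over all networks in this class and all $P_{0}$. Let $\Tmix(M)$ be the supremum of $\tmix$ over the networks in the class whose state dimension is at most $M$.

\begin{theorem}
\label{sharp_th}
Fix $a\geq1$, $b\geq2$ and $0<p<1$, and put $\beta=a^{2}(1-p)$. As $t\to\infty$ and $M\to\infty$, the following hold, with constants depending only on $a,b,p$.
\begin{itemize}
\item[(i)] If $\beta<1$, then $\Delta(t)\leq K\rho^{t}$ for some $\rho<1$, and $K^{-1}\log M\leq\Tmix(M)\leq K\log M$.
\item[(ii)] If $\beta=1$, then $\Delta(t)$ decays faster than every power of $t$, and $\Tmix(M)=M^{o(1)}$.
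\item[(iii)] If $\beta>1$, then
\begin{equation}
\Delta(t)=t^{-\gamma^{*}+o(1)},\qquad \Tmix(M)=M^{1/\gamma^{*}+o(1)},\qquad
\gamma^{*}=\frac{2\log\frac{1}{1-p}}{\log\beta}.
\end{equation}
\end{itemize}
The lower bounds are attained by coordinate networks with $P_{0}=0$.
\end{theorem}

\textbf{Discussions:} By Proposition~\ref{prop_class}(i), Theorem~\ref{main_th} contains the ergodic theorem of~\cite{KSM}. By Proposition~\ref{prop_class}(ii), a family of networks that is uniformly detectable under perfect communication has a size-independent rate under any schedules whose transmission probabilities are bounded away from zero. Mean stability is not required.

The threshold $p=1-a^{-2}$ in Theorem~\ref{sharp_th} has the form of the critical probability of~\cite{Sinopoli} for an invertible observation matrix, with a norm in place of the spectral radius. This replacement is essential: the slow networks constructed for (iii) have spectral radius one. As an illustration, for $a=2$ the worst-case mixing time is of order $\log M$ when $p>3/4$. When $p=1/2$ it is $M^{1/2+o(1)}$, and the worst-case rate is $t^{-2+o(1)}$. There is no conflict with exponential convergence for a fixed system, because the slowest network changes with $t$.

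Theorem~\ref{sharp_th} also shows that the exponent in Theorem~\ref{main_th} is close to optimal for small $\nu$. Take $p$ small and $a^{2}=1+p/\nu-p^{2}$. Then $\beta>1$, and $\mathfrak{O}(a,b,p)\subset\mathfrak{D}(b,\nu)$ for large $b$. As $p\to0$ we have $\gamma^{*}\to2\nu/(1-\nu)$. Hence the supremum of the exponents valid on $\mathfrak{D}(b,\nu)$ for every $b$ lies between $2\nu$ and $2\nu/(1-\nu)$. We do not determine it exactly.

\section{Random Dynamical System Formulation}
\label{RDS_form}

Following~\cite{KSM}, extend the schedule to a two-sided i.i.d.\ sequence $\omega=(\omega_{t})_{t\in\mathbb{Z}}$, and let $\theta_{t}$ be the shift, $(\theta_{t}\omega)_{s}=\omega_{s+t}$. The pull-back maps of the RDS generated by~(\ref{RARE}) are
\begin{equation}
F_{t}=F_{t}(\omega)=f_{\omega_{-1}}\circ f_{\omega_{-2}}\circ\cdots\circ f_{\omega_{-t}},\qquad F_{0}=\mathrm{id}.
\end{equation}
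The matrix $F_{t}(P_{0})$ has law $\mu_{t}^{P_{0}}$. The cocycle property reads
\begin{equation}
\label{cocycle}
F_{t+k}=F_{t}\circ F_{k}',\qquad F_{k}'=F_{k}(\theta_{-t}\omega),
\end{equation}
where $F_{k}'$ is distributed as $F_{k}$ and is independent of $\omega_{-t},\dots,\omega_{-1}$. Put $Z_{t}=F_{t}(0)$. Since $Z_{t+1}=F_{t}(Q)$, we have $Q=Z_{1}\preceq Z_{2}\preceq\cdots$.

For $W\succeq0$, the quantity $\E\log\det(I+WP(t))$ is twice the conditional mutual information between the state and an additional measurement with information matrix $W$. Its maximum under a constraint on $\tr W$ has the form of the capacity of a fading channel~\cite{Telatar}, which explains the next name.

\begin{definition}[Capacity Bound]
Let $0<\kappa\leq1$. A network satisfies the capacity bound with exponent $\kappa$ and constants $c_{0}\geq1$, $0<\eta<1$ if
\begin{equation}
\label{cap}
\E\,\ell\big(I+WF_{k}(\Lambda I)\big)\leq c_{0}\left(1+\eta^{k}\Lambda\right)\tau(W)^{\kappa}
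\end{equation}
for all $k\geq0$, all $\Lambda\geq1$ and all deterministic $W\in\mathbb{S}_{+}^{M}$.
\end{definition}

It is enough to verify~(\ref{cap}) after a change of state $x\mapsto Ux$ with $U\gg0$ and $b^{-1}I\preceq U^{2}\preceq bI$. Indeed, $\Lambda I$ becomes $\Lambda U^{2}\preceq b\Lambda I$, and $W$ becomes $U^{-1}WU^{-1}$, whose trace is at most $b\tr W$. Only $c_{0}$ is affected, by a factor at most $b^{2}$.

\section{Properties of the RDS}
\label{prop_RDS}

\subsection{Facts about determinants}

For matrices $\Gamma\succeq0$ and $D\gg0$ of any common size, define
\begin{equation}
\label{def_h}
h_{\Gamma}(D)=\log\det(D+\Gamma)-\log\det D=\int_{0}^{1}\tr\left[\Gamma(D+s\Gamma)^{-1}\right]ds .
\end{equation}
The integral shows that $h_{\Gamma}$ is non-negative, non-increasing and convex. The convexity is well known in information theory~\cite{DiggaviCover}. For $E\succeq0$,
\begin{equation}
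\label{h_split}
h_{\Gamma}(D)\leq h_{\Gamma+E}(D)=h_{\Gamma}(D+E)+h_{E}(D).
\end{equation}
For $W,X,X'\succeq0$ and $s>0$ we obtain
\begin{align}
\log\det\big(I+W(X+X')\big)&\leq\log\det(I+WX)+\tr(WX'),\label{subadd}\\
\log\det(I+WX)&\leq s\tr W+\log\det(I+X/s).\label{trunc}
\end{align}
For~(\ref{subadd}), use~(\ref{def_h}) with $D=I+W^{1/2}XW^{1/2}$ and $\Gamma=W^{1/2}X'W^{1/2}$. For~(\ref{trunc}), use~(\ref{h_split}) with $\Gamma=W$, $D=X^{-1}$, $E=I/s$, and pass to singular $X$ by continuity.

The next inequality is responsible for the exact exponent. It is in the spirit of the subset inequalities for determinants surveyed in~\cite{DCT}, and its proof uses the interpolation method familiar from hypercontractivity~\cite{Gross}.

Split the coordinates of $\mathbb{R}^{m}$ into $N$ blocks, and let $\dg V$ be the block diagonal part of $V$. For $Y\in\mathbb{S}_{++}^{m}$ and $\xi\subset\{1,\dots,N\}$, let $Y^{\xi}$ be the conditional covariance of a Gaussian vector with covariance $Y$, given its blocks in $\xi$. The rows and columns of $Y^{\xi}$ in these blocks vanish. On the other blocks, $Y^{\xi}$ is the inverse of the corresponding principal submatrix of $Y^{-1}$.

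\begin{lemma}
\label{thinning}
Let $0<q<1$, and let each block be absent from $\xi$ independently with probability $q$. For every $V\in\mathbb{S}_{+}^{m}$,
\begin{equation}
\E\log\det\left(I+VY^{\xi}\right)\leq q\log\det\left(I+V_{q}Y\right),\qquad V_{q}=qV+(1-q)\dg V .
\end{equation}
\end{lemma}
\begin{proof}
Write $\Phi(U,\xi)=\log\det(I+UY^{\xi})$ for $U\succeq0$. Its gradient in $U$ is $B=Y^{\xi}(I+UY^{\xi})^{-1}$. We first show that
\begin{equation}
\label{infinitesimal}
\sum_{n\notin\xi}\big[\Phi(U,\xi)-\Phi(U,\xi\cup\{n\})\big]+\tr\big[B(\dg U-U)\big]\geq\Phi(U,\xi).
\end{equation}
If $\xi$ contains all blocks, every term is zero. Otherwise we delete the blocks in $\xi$ from all matrices, which reduces the claim to the case $\xi=\emptyset$.

In that case $B=(Y^{-1}+U)^{-1}$. Put $\Gamma=Y-B\succeq0$, so that $\Phi(U,\emptyset)=h_{\Gamma}(B)$. The number $\Phi(U,\{n\})$ is the logarithm of the ratio of the minors of $B^{-1}$ and $Y^{-1}$ obtained by deleting block $n$. By Jacobi's identity for complementary minors,
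\[
\Phi(U,\emptyset)-\Phi(U,\{n\})=\log\det Y_{nn}-\log\det B_{nn}.
\]
Summing over $n$ and applying Fischer's inequality to $\dg B+\Gamma$ gives
\[
\sum_{n}\big[\Phi(U,\emptyset)-\Phi(U,\{n\})\big]=\log\det(\dg B+\dg\Gamma)-\log\det(\dg B)\geq h_{\Gamma}(\dg B).
\]
The gradient of the convex function $h_{\Gamma}$ at $B$ is $Y^{-1}-B^{-1}=-U$. Therefore
\[
h_{\Gamma}(\dg B)\geq h_{\Gamma}(B)-\tr\big[U(\dg B-B)\big]=\Phi(U,\emptyset)-\tr\big[B(\dg U-U)\big],
\]
and~(\ref{infinitesimal}) follows.

For $s\in[q,1]$, let $\E_{s}$ be the expectation when each block is absent from $\xi$ independently with probability $s$. Set
\[
U(s)=\frac qs\,V+\left(1-\frac qs\right)\dg V\succeq0,\qquad \phi(s)=\frac1s\,\E_{s}\Phi(U(s),\xi).
\]
Then $sU'(s)=\dg U(s)-U(s)$. For any set function $g$, differentiation of the product measure (the Margulis--Russo formula) gives
\[
s\frac{d}{ds}\E_{s}g(\xi)=\E_{s}\sum_{n\notin\xi}\big[g(\xi)-g(\xi\cup\{n\})\big].
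\]
Hence $s^{2}\phi'(s)$ is the expectation of the left side of~(\ref{infinitesimal}) minus its right side, at $U=U(s)$. So $\phi(q)\leq\phi(1)$, which is the assertion.
\end{proof}

What matters below is that $V_{q}$ does not depend on $Y$ and has the same trace as $V$.

\subsection{Dependence on the initial condition}

Fix $c_{1}\geq1$ such that
\begin{equation}
\label{def_c1}
Q^{-1}+S_{i}+A^{\top}Q^{-1}A\preceq c_{1}I\qquad\mbox{whenever }\lambda_{i}>0 .
\end{equation}
On $\mathfrak{D}(b,\nu)$ we have $\|A\|^{2}\leq b^{2}(1+1/\nu)$, and on $\mathfrak{O}(a,b,p)$ we have $\|A\|\leq ab$. So $c_{1}$ can be chosen to depend only on the parameters of the class. For $t\geq1$ and $X\succeq0$, let
\begin{equation}
\psi_{t}(X)=\ell(F_{t}(X))-\ell(Z_{t})=\dav\big(F_{t}(X),Z_{t}\big),
\end{equation}
where the second equality is~(\ref{ordered}).

\begin{lemma}
\label{sensitivity}
For each $t\geq1$ there is a matrix $W_{t}$, a function of $\omega_{-t},\dots,\omega_{-1}$, such that almost surely $0\preceq W_{t}\preceq c_{1}I$ and, for all $X\succeq0$, $\Lambda>0$ and $H\geq1$,
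\begin{align}
\psi_{t}(X)&\leq\ell(I+W_{t}X),\label{psi_a}\\
\tau(W_{t})&\leq c_{1}\big[\ell(Z_{t+1})-\ell(Z_{t})\big],\label{psi_b}\\
\psi_{t}(X)&\leq\psi_{t}(\Lambda I)+\ell(I+X/\Lambda),\label{psi_c}\\
\psi_{t}(X)&\leq\left(1-\frac1H\right)\psi_{t}(\Lambda I)+\frac1H\,\ell\left(I+\frac{W_{t}X}{H}\right)+\ell(I+X/\Lambda).\label{psi_d}
\end{align}
\end{lemma}
\begin{proof}
For $G\succeq0$, let $g_{i}(G)=S_{i}+A^{\top}(I+GQ)^{-1}GA$. This is the backward information recursion of smoothing theory. Since
\[
(I+GQ)^{-1}G=Q^{-1}-Q^{-1}(Q^{-1}+G)^{-1}Q^{-1},
\]
the map $g_{i}$ is order-preserving, with values between $S_{i}$ and $S_{i}+A^{\top}Q^{-1}A$. Sylvester's determinant identity gives
\begin{align*}
\det f_{i}(X)&=\det Q\;\frac{\det\left(I+(S_{i}+A^{\top}Q^{-1}A)X\right)}{\det(I+S_{i}X)},\\
\det\big(I+Gf_{i}(X)\big)&=\det(I+GQ)\;\frac{\det\big(I+g_{i}(G)X\big)}{\det(I+S_{i}X)}.
\end{align*}
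Set $G_{1}=S_{\omega_{-1}}$ and $W_{1}=A^{\top}Q^{-1}A$. With $i=\omega_{-t-1}$, define recursively
\[
G_{t+1}=g_{i}(G_{t}),\qquad W_{t+1}=g_{i}(G_{t}+W_{t})-g_{i}(G_{t}).
\]
Then $G_{t},W_{t}\succeq0$ and $Q^{-1}+G_{t}+W_{t}\preceq c_{1}I$. By induction, $\ell(F_{t}(X))$ differs from $\ell(I+(G_{t}+W_{t})X)-\ell(I+G_{t}X)$ by a term that does not depend on $X$. Setting $X=0$ identifies that term as $\ell(Z_{t})$. Thus
\begin{equation}
\label{psi_rep}
M\psi_{t}(X)=h_{W_{t}}\left(X^{-1}+G_{t}\right),\qquad X\gg0 .
\end{equation}

By continuity it suffices to prove the four inequalities for $X\gg0$. Write $J=X^{-1}$, $h=h_{W_{t}}$ and $D=G_{t}+I/\Lambda$. Monotonicity of $h$ gives~(\ref{psi_a}). By~(\ref{def_h}),
\[
\ell(Z_{t+1})-\ell(Z_{t})=\psi_{t}(Q)=\int_{0}^{1}\tau\left(W_{t}(Q^{-1}+G_{t}+sW_{t})^{-1}\right)ds\geq\tau(W_{t})/c_{1},
\]
which is~(\ref{psi_b}). By~(\ref{h_split}) and monotonicity,
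\[
h(J+G_{t})\leq h(D+J)+\log\det(I+X/\Lambda).
\]
Since $h(D+J)\leq h(D)=M\psi_{t}(\Lambda I)$, this proves~(\ref{psi_c}). Finally, convexity gives
\[
h(D+J)\leq\left(1-\frac1H\right)h(D)+\frac1H\,h(D+HJ),
\]
and $h(D+HJ)\leq h(HJ)=\log\det(I+W_{t}X/H)$. This proves~(\ref{psi_d}).
\end{proof}

\subsection{Capacity bounds}

\begin{lemma}
\label{cap_D}
Every network in $\mathfrak{D}(b,\nu)$ satisfies~(\ref{cap}) with $\kappa=\nu/(1+\nu)$ and constants depending only on $b,\nu$.
\end{lemma}
\begin{proof}
Change the state by $U=\Theta^{1/2}$, and put $\rho=1-b^{-1}$. Then $S_{i}\preceq I$ whenever $\lambda_{i}>0$, $A^{\top}A\preceq\rho(I+\bar S/\nu)$, and $Q\preceq b^{2}I$. Fix such an $i$ and $X\gg0$, and let $X_{+}=(X^{-1}+S_{i})^{-1}$.

\emph{Measurement update.} For $s>0$ put $B=(X^{-1}+sI)^{-1}$. Then
\[
(X_{+}^{-1}+sI)^{-1}=(B^{-1}+S_{i})^{-1}\preceq(I-S_{i})B(I-S_{i})+S_{i}.
\]
Indeed, the middle term is the least error covariance for estimating a vector of covariance $B$ from its image under $S_{i}^{1/2}$ in unit noise, and the last term is the error covariance for the gain $S_{i}^{1/2}$. We also have $(B^{-1}+S_{i})^{-1}\preceq B\preceq I/s$. Use the first bound and $(I-S_{i})^{2}\preceq I-S_{i}$ for $s\leq1$, and the second bound for $s>1$. This yields
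\[
\tr(X_{+}^{-1}+sI)^{-1}\leq\tr\big[(I-S_{i})B\big]+M\min(1,1/s).
\]
Integrating with the formula $X^{\nu}=\frac{\sin\pi\nu}{\pi}\int_{0}^{\infty}(X^{-1}+sI)^{-1}s^{-\nu}ds$, we get
\begin{equation}
\label{meas}
\tau(X_{+}^{\nu})\leq\tau(X^{\nu})-\tau(S_{i}X^{\nu})+K .
\end{equation}

\emph{Time update.} The matrix $AX_{+}A^{\top}$ has the same eigenvalues as
\[
X_{+}^{1/2}A^{\top}AX_{+}^{1/2}\preceq\rho\left(X_{+}+\nu^{-1}X_{+}^{1/2}\bar SX_{+}^{1/2}\right).
\]
Bound the concave function $Y\mapsto\tau(Y^{\nu})$ by its tangent at $X_{+}$, and use $X_{+}^{\nu}\preceq X^{\nu}$:
\begin{equation}
\label{pred}
\tau\big((AX_{+}A^{\top})^{\nu}\big)\leq\rho^{\nu}\big[\tau(X_{+}^{\nu})+\tau(\bar SX_{+}^{\nu})\big]\leq\rho^{\nu}\big[\tau(X_{+}^{\nu})+\tau(\bar SX^{\nu})\big].
\end{equation}
Adding $Q\preceq b^{2}I$ to $AX_{+}A^{\top}$ increases the left side by at most $b^{2\nu}$.

When~(\ref{meas}) is averaged over $i$ and inserted in~(\ref{pred}), the terms $\tau(\bar SX^{\nu})$ cancel. Therefore
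\[
\sum_{i}\lambda_{i}\,\tau\big(f_{i}(X)^{\nu}\big)\leq\rho^{\nu}\tau(X^{\nu})+K,
\qquad\mbox{and hence}\qquad
\E\,\tau\big(F_{k}(\Lambda I)^{\nu}\big)\leq\rho^{\nu k}\Lambda+K .
\]
For $W\neq0$, apply~(\ref{trunc}) with $s=\tau(W)^{-1/(1+\nu)}$, together with $\log(1+x)\leq x^{\nu}/\nu$. The result is
\[
\ell(I+WX)\leq\tau(W)^{\nu/(1+\nu)}\left(1+\tau(X^{\nu})/\nu\right).
\]
Taking $X=F_{k}(\Lambda I)$ and expectations proves~(\ref{cap}).
\end{proof}

\begin{lemma}
\label{cap_O}
Let $0<\kappa\leq1$ satisfy $(1-p)a^{2\kappa}<1$. Every network in $\mathfrak{O}(a,b,p)$ satisfies~(\ref{cap}) with exponent $\kappa$ and constants depending only on $a,b,p,\kappa$.
\end{lemma}
\begin{proof}
Discarding observations increases $P(t)$, so we may assume that each sensor is heard with probability exactly $p$. Put $q=1-p$. Change the state by $U=S^{1/2}$ and rescale the observations so that $R_{n}=I$. The matrix $C$ obtained by stacking all the $C_{n}$ then satisfies $C^{\top}C=I$. Also $\|A\|\leq a$ and $Q\preceq b^{2}I$. Choose $\varepsilon>0$ such that $\alpha=(1+\varepsilon)a^{2}$ satisfies $\eta:=q\alpha^{\kappa}<1$.

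Start the filter from $\Lambda I$ and define
\[
\chi_{k}(r)=\sup\big\{\E\,\ell(I+WP(k)):\ W\succeq0\mbox{ deterministic},\ \tau(W)\leq r\big\}.
\]
Condition on $P(k)=X$. Let $x$ and $v$ be independent centered Gaussian vectors with covariances $X$ and $I$. The complete observation $y=Cx+v$ has covariance $Y=CXC^{\top}+I$, and $x=C^{\top}y-C^{\top}v$. Given the blocks of $y$ in $\xi=\mathcal{I}(k)$, the covariance of $x$ is therefore at most $(1+\varepsilon)C^{\top}Y^{\xi}C+(1+\varepsilon^{-1})I$. Hence
\[
P(k+1)\preceq(1+\varepsilon)AC^{\top}Y^{\xi}CA^{\top}+KI .
\]
Given $W\succeq0$, put $V=(1+\varepsilon)CA^{\top}WAC^{\top}$, so that $\tr V\leq\alpha\tr W$. By~(\ref{subadd}), Lemma~\ref{thinning}, and~(\ref{subadd}) again,
\begin{align*}
\E\big[\log\det(I+WP(k+1))\,\big|\,P(k)=X\big]
&\leq q\log\det(I+V_{q}Y)+K\tr W\\
&\leq q\log\det\left(I+C^{\top}V_{q}C\,X\right)+\tr V+K\tr W .
\end{align*}
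The matrix $C^{\top}V_{q}C$ is deterministic. Since $CC^{\top}\preceq I$, its trace is at most $\tr V_{q}=\tr V$. Averaging over $X$ gives
\begin{equation}
\label{chi_rec}
\chi_{k+1}(r)\leq q\,\chi_{k}(\alpha r)+Kr .
\end{equation}

Let $m_{k}=\sup_{0<r\leq1}r^{-\kappa}\chi_{k}(r)$, and note that $m_{0}\leq\Lambda$. For $r>1$ we have $\ell(I+WX)\leq\ell(I+WX/r)+\log r$, so $\chi_{k}(r)\leq m_{k}+\log r$. Consequently
\begin{equation}
\label{chi_all}
\chi_{k}(r)\leq(m_{k}+1/\kappa)\,r^{\kappa}\qquad\mbox{for all }r>0 .
\end{equation}
Inserting this in~(\ref{chi_rec}) gives $m_{k+1}\leq\eta m_{k}+K$, hence $m_{k}\leq\eta^{k}\Lambda+K$. Now~(\ref{chi_all}) is the required bound.
\end{proof}

\section{Theorems~\ref{main_th}, \ref{sharp_th}: Proofs}
\label{main_proof}

Both upper bounds follow from Lemma~\ref{rate}, which converts a capacity bound into a rate. The lower bounds are proved in Subsection~\ref{proof_lower}.

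\subsection{Proof of Theorem~\ref{main_th}}

\begin{lemma}
\label{rate}
Suppose a network satisfies~(\ref{cap}) and~(\ref{def_c1}). Then it has a unique invariant distribution $\mu$, carried by $\{X\succeq Q\}$. For all $P_{0}\succeq0$ and $t\geq2$,
\begin{equation}
\frac{\Kav(\mu_{t}^{P_{0}},\mu)}{1+\tau(P_{0})}\leq
\begin{cases}
K\left(t^{-1}\log^{2}t\right)^{2\kappa/(1-\kappa)}&\mbox{if }\kappa<1,\\[2pt]
K\rho^{t}&\mbox{if }\kappa=1,
\end{cases}
\end{equation}
where $K$ and $\rho<1$ depend only on $\kappa,c_{0},\eta,c_{1}$.
\end{lemma}
\begin{proof}
\emph{The equilibrium.} Since $Z_{k}\preceq F_{k}(I)$, the bound~(\ref{cap}) gives $\E\,\ell(I+WZ_{k})\leq2c_{0}\tau(W)^{\kappa}$. Taking $W=I$ shows that the increasing sequence $Z_{k}$ has an almost surely finite limit $Z\succeq Q$. By monotone convergence,
\begin{equation}
\label{cap_Z}
\E\,\ell(I+WZ)\leq2c_{0}\tau(W)^{\kappa}\qquad\mbox{for every deterministic }W\succeq0 .
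\end{equation}
Letting $k\to\infty$ in~(\ref{cocycle}) gives $Z=F_{t}(Z')$, where $Z'=Z(\theta_{-t}\omega)$ is distributed as $Z$ and is independent of $(F_{t},W_{t})$. So the law $\mu$ of $Z$ is invariant. Couple $F_{t}(P_{0})$ with $Z$ and use the triangle inequality through $Z_{t}$:
\begin{equation}
\label{coupling}
\Kav(\mu_{t}^{P_{0}},\mu)\leq\E\psi_{t}(P_{0})+\E\psi_{t}(Z').
\end{equation}

\emph{The case $\kappa<1$.} For $\Lambda\geq1$ put $e_{t}=\E\psi_{t}(\Lambda I)$. By~(\ref{psi_a}), $e_{t}\leq\log(1+c_{1}\Lambda)$. By~(\ref{psi_c}), (\ref{cap_Z}) and~(\ref{coupling}),
\begin{equation}
\label{reduce}
\Kav(\mu_{t}^{P_{0}},\mu)\leq2e_{t}+\tau(P_{0})/\Lambda+2c_{0}\Lambda^{-\kappa}.
\end{equation}
The choice $\Lambda=1$ takes care of any bounded range of $t$. For large $t$, let $H\geq2$ be a parameter and set
\[
\gamma=\frac{2\kappa}{1-\kappa},\qquad\Lambda=H^{(1+\gamma)/\kappa},\qquad k=\left\lceil\frac{\log\Lambda}{\log(1/\eta)}\right\rceil .
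\]
Then $1\leq k\leq K\log H$ and $\eta^{k}\Lambda\leq1$.

Let $X=F_{k}'(\Lambda I)$, with $F_{k}'$ as in~(\ref{cocycle}). By~(\ref{psi_b}),
\[
\psi_{t+k}(\Lambda I)=\psi_{t}(X)-\big[\ell(Z_{t+k})-\ell(Z_{t})\big]\leq\psi_{t}(X)-\tau(W_{t})/c_{1}.
\]
Bound $\psi_{t}(X)$ by~(\ref{psi_d}). As $X$ is independent of $W_{t}$, we may apply~(\ref{cap}) conditionally on $W_{t}$. With $r_{t}=\E\,\tau(W_{t})$, Jensen's inequality gives
\begin{equation}
\label{e_rec}
e_{t+k}\leq\left(1-\frac1H\right)e_{t}+\left[2c_{0}H^{-1-\kappa}r_{t}^{\kappa}-\frac{r_{t}}{c_{1}}\right]+2c_{0}\Lambda^{-\kappa}.
\end{equation}
Write $r_{t}=H^{-1-\gamma}x$. Because $(1+\gamma)(1-\kappa)=1+\kappa$, the bracket equals $H^{-1-\gamma}(2c_{0}x^{\kappa}-x/c_{1})$. Since $\kappa<1$, this is at most $KH^{-1-\gamma}$ for all $x\geq0$. Also $\Lambda^{-\kappa}=H^{-1-\gamma}$. Thus, for every $t\geq1$,
\[
e_{t+k}\leq(1-1/H)\,e_{t}+KH^{-1-\gamma}.
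\]
Iterating from a time in $\{1,\dots,k\}$ yields
\[
e_{t}\leq\exp\left(-\frac{t/k-1}{H}\right)\log(1+c_{1}\Lambda)+KH^{-\gamma}.
\]
There is a constant $K_{0}\geq1$ such that the first term is at most $H^{-\gamma}$ whenever $t\geq K_{0}H\log^{2}H$. For large $t$, the choice $H=t/(K_{0}\log^{2}t)$ lies in $[2,t]$ and meets this condition. Now~(\ref{reduce}) gives the claim.

\emph{The case $\kappa=1$.} Put $\delta_{t}=\E\psi_{t}(Z')=\E[\ell(Z)-\ell(Z_{t})]$, and again $r_{t}=\E\,\tau(W_{t})$. By~(\ref{psi_a}), (\ref{cap_Z}) and~(\ref{psi_b}),
\[
\delta_{t}\leq2c_{0}r_{t}\leq2c_{0}c_{1},\qquad r_{t}\leq c_{1}(\delta_{t}-\delta_{t+1}).
\]
Hence $\delta_{t+1}\leq\rho^{2}\delta_{t}$ with $\rho^{2}=1-1/(2c_{0}c_{1})$, and both $\delta_{t}$ and $r_{t}$ are at most $K\rho^{2t}$. By~(\ref{psi_a}) and~(\ref{trunc}) with $s=\rho^{-t}$,
\[
\E\psi_{t}(P_{0})\leq\rho^{-t}r_{t}+\rho^{t}\tau(P_{0}).
\]
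The claim follows from~(\ref{coupling}).

\emph{Uniqueness.} In both cases $\mu_{t}^{P_{0}}$ converges weakly to $\mu$ for every $P_{0}$. Integrating over $P_{0}$ with respect to any invariant distribution, and using dominated convergence, shows that this distribution is $\mu$.
\end{proof}

To obtain Theorem~\ref{main_th}, combine Lemmas~\ref{cap_D} and~\ref{rate}. For $\kappa=\nu/(1+\nu)$ the exponent $2\kappa/(1-\kappa)$ equals $2\nu$. The bound on $\tmix$ follows from $\Kmx\leq M\Kav$.

\subsection{Proof of Theorem~\ref{sharp_th}: upper bounds}

Put $q=1-p$. If $\beta<1$, Lemmas~\ref{cap_O} and~\ref{rate} apply with $\kappa=1$. They give $\Delta(t)\leq K\rho^{t}$, and $\Kmx\leq M\Kav$ then gives $\Tmix(M)\leq K\log M$ for $M\geq2$.

If $\beta\geq1$, the two lemmas apply with every positive
\[
\kappa<\kappa^{*}:=\frac{\log(1/q)}{\log a^{2}}\leq1 .
\]
As $\kappa\uparrow\kappa^{*}$, the exponent $2\kappa/(1-\kappa)$ tends to $\gamma^{*}$ if $\beta>1$, and to infinity if $\beta=1$. So for every $\gamma>0$ below this limit there is a constant $K_{\gamma}$ with $\Delta(t)\leq K_{\gamma}t^{-\gamma}$ and $\Tmix(M)\leq K_{\gamma}M^{1/\gamma}$. This proves (ii) and the upper bounds in (iii).

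\subsection{Proof of Theorem~\ref{sharp_th}: lower bounds}
\label{proof_lower}

We use coordinate networks with $P_{0}=0$, and the following observation. Let $\mathcal{U}$ be a finite set of vectors and let $\sigma>0$. Suppose that
\begin{itemize}
\item[(a)] $u^{\top}P(s)u\leq\sigma$ almost surely, for all $u\in\mathcal{U}$ and $1\leq s\leq t$;
\item[(b)] for some $T$, with probability at least $1/2$ there is $u\in\mathcal{U}$ with $u^{\top}P(T)u\geq2\sigma$.
\end{itemize}
Since $P(T)$ is distributed as $Z_{T}\preceq Z$, property (b) also holds with $Z$ in place of $P(T)$. Under any coupling of $\mu_{s}^{0}$ and $\mu$ we then have $\dmx\geq\log2$ with probability at least $1/2$. Since $\frac12\log2>\frac14$,
\begin{equation}
\label{slow}
\tmix>t\qquad\mbox{and}\qquad\Kav(\mu_{t}^{0},\mu)\geq\frac{1}{4M}.
\end{equation}

For (i), take $A=aI$, let $\mathcal{U}$ be the standard basis, and put $\sigma=\sum_{j=0}^{t-1}a^{2j}$. Property (a) is clear. A coordinate that is not observed during the first $2t$ steps has variance $\sum_{j=0}^{2t-1}a^{2j}\geq2\sigma$ at time $2t$. If $Mq^{2t}\geq1$, such a coordinate exists with probability at least $1-e^{-1}$. Hence $\Tmix(M)\geq\log M/(2\log(1/q))$.

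For (iii), we hide a random walk behind amplified noise.

\begin{lemma}
\label{construction}
Let $\beta>1$. For every integer $t\geq1$ there is a coordinate network with $\|A\|\leq a$ and
\[
M\leq K\,t^{\gamma^{*}}(\log8t)^{2+\gamma^{*}/2}
\]
that satisfies~(\ref{slow}).
\end{lemma}
\begin{proof}
\emph{The network.} Let $k\geq1$ be the least integer with $\beta^{k}\geq32q^{-1}t^{2}\log8t$. Put
\[
L=\left\lceil q^{-k-1}\log8t\right\rceil,\qquad M=(k+1)L .
\]
Since $q^{-k}=\beta^{k\gamma^{*}/2}$, the dimension $M$ obeys the stated bound. Moreover,
\begin{equation}
\label{params}
La^{-2k}\leq(4t)^{-2},\qquad 4t\left(1-q^{k+1}\right)^{L}\leq1/2 .
\end{equation}
Write a state as $x=(x^{0},\dots,x^{k})$, with layers $x^{j}\in\mathbb{R}^{L}$. Let $v=L^{-1/2}(1,\dots,1)^{\top}\in\mathbb{R}^{L}$, and define
\[
(Ax)^{0}=vv^{\top}x^{0}+a(I-vv^{\top})x^{1},\qquad
(Ax)^{j}=ax^{j+1}\ \ (1\leq j<k),\qquad (Ax)^{k}=0 .
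\]
The two terms of $(Ax)^{0}$ are orthogonal, so $\|A\|\leq a$. The unit vector $u=(v,0,\dots,0)$ satisfies $u^{\top}A=u^{\top}$. Thus $u^{\top}\mathbf{x}(s)$ is a random walk with unit step variance, and $u^{\top}P(s)u\leq s$. This is (a), with $\mathcal{U}=\{u\}$ and $\sigma=t$.

\emph{Silent paths.} Let $T=k+4t$. Call $n\in\{1,\dots,L\}$ \emph{silent for} $s$ if, for each $j=0,\dots,k$, the sensor of coordinate $n$ in layer $j$ is not heard at time $s-j$. For a fixed $s>k$, these $L$ events are independent and have probability $q^{k+1}$. By~(\ref{params}), with probability at least $1/2$ every $s\in\{k+1,\dots,T\}$ has a silent index $n_{s}$. Fix such a realization of the schedule.

\emph{A trajectory that no sensor sees.} Given the observations received before time $T$, the vector $(\mathbf{x}(1),\dots,\mathbf{x}(T))$ is Gaussian. Its inverse covariance is the quadratic form
\[
\mathcal{E}(x)=\sum_{r=0}^{T-1}\left(\|x(r+1)-Ax(r)\|^{2}+x(r)^{\top}S_{\mathcal{I}(r)}x(r)\right),\qquad x(0)=0 .
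\]
By the Cauchy--Schwarz inequality, every non-zero trajectory $x$ with $x(0)=0$ gives
\begin{equation}
\label{variational}
u^{\top}P(T)u\geq\frac{(u^{\top}x(T))^{2}}{\mathcal{E}(x)} .
\end{equation}
Put $z_{s}=(s-k)/(4t)$ for $k<s\leq T$, and $z_{s}=0$ for all other $s$. With $\mathbf{e}_{n}$ the standard basis of $\mathbb{R}^{L}$, choose
\[
x^{j}(r)=a^{-j}\sqrt{L}\;z_{r+j}\;\mathbf{e}_{n_{r+j}},\qquad 0\leq j\leq k,\quad0\leq r\leq T,
\]
read as zero when $z_{r+j}=0$. Then $x(0)=0$ and $u^{\top}x(T)=z_{T}=1$. All observation terms in $\mathcal{E}(x)$ vanish, by the choice of the indices $n_{s}$.

The residual $x(r+1)-Ax(r)$ equals $(z_{r+1}-z_{r})v$ in layer $0$, and vanishes in layers $1,\dots,k-1$. In layer $k$ it equals $x^{k}(r+1)$, which has squared norm at most $La^{-2k}$ and is non-zero for at most $4t$ values of $r$. By~(\ref{params}),
\[
\mathcal{E}(x)\leq\frac{1}{4t}+4tLa^{-2k}\leq\frac{1}{2t}.
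\]
So~(\ref{variational}) gives $u^{\top}P(T)u\geq2t$, which is (b).
\end{proof}

Lemma~\ref{construction} gives
\[
\Delta(t)\geq K^{-1}t^{-\gamma^{*}}(\log8t)^{-2-\gamma^{*}/2}.
\]
For any $\gamma>\gamma^{*}$ and all large $M$, the network of the lemma with $t=\lfloor M^{1/\gamma}\rfloor$ has dimension at most $M$. Therefore $\Tmix(M)\geq M^{1/\gamma}$. This completes the proof of Theorem~\ref{sharp_th}.

\section{Conclusions}
\label{conclusions}

For uniformly detectable networks with temporally i.i.d.\ schedules, the error covariance approaches its invariant distribution, on average over state directions, at a polynomial rate that does not depend on the size of the network. For independent sensors that jointly observe the state in one step, the worst-case mixing time changes from logarithmic to polynomial in the dimension at $a^{2}(1-p)=1$, and we determined the exponent.

Three questions remain open. We have not found the exact exponent for correlated transmissions or for networks that are only detectable. We have not found the precise order of decay at $a^{2}(1-p)=1$. Finally, our slow networks contain one global coupling, and we do not know whether dynamics that are local on a lattice always admit a faster uniform rate.

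\end{document}
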